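# The Spectral Norm Error of Nodewise Regression Is Quasi-Polynomial in the Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Nodewise regression estimates a sparse precision matrix one column at a time, and its theory controls the error of each column. We determine the spectral norm error of the assembled matrix. For well-conditioned $p\times p$ precision matrices with at most $s$ nonzero entries per column and $p$ large, the worst-case error from $N$ observations is $s^{\Theta(\log s)}\sqrt{\log p/N}$, whereas the minimax rate is $s\sqrt{\log p/N}$. This holds for the Lasso, SCAD and MCP, and it persists after symmetrization by averaging. For eigenvalues in $[1-\gamma,1+\gamma]$, with $\gamma$ tending slowly to zero, the exponent of $s$ is asymptotic to $3\log s/\{32\log(1/\gamma)\}$. An entrywise symmetrization attains the minimax rate exactly when it deletes every edge selected by only one of its two regressions. As an application, we disprove and then repair a recent spectral norm guarantee for transfer learning.

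**Keywords:** Gaussian graphical model, Lasso, SCAD, symmetrization

**Mathematics Subject Classification (2020):** 62H12, 62H22, 62J07

## 1 Introduction

Many applications of a precision matrix multiply it by a vector. Markowitz portfolio weights, the direction of a linear discriminant and Hotelling's statistic all have this form. A small spectral norm error controls all such products at once.

Nodewise regression (Meinshausen and Bühlmann, 2006) is a standard estimator of a sparse precision matrix $\Omega$. It underlies high-dimensional inference (van de Geer et al., 2014; Janková and van de Geer, 2018) and is used to build large portfolios (Callot et al., 2021). If $\Omega$ is well conditioned and has $s$-sparse columns, the estimator satisfies

$$\|\widehat\Omega-\Omega\|_1=\max_j\|\widehat\Omega_j-\Omega_j\|_1\lesssim s\sqrt{\frac{\log p}{N}}. \tag{1}$$

The right side is the minimax spectral norm rate in the regime studied by Cai et al. (2016). However, $\widehat\Omega$ is not symmetric, so (1) does not bound its spectral norm error by the same quantity. Many regressions could place small false coefficients on the same variable, and no columnwise bound would detect this.

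Several symmetrizations are in use. Meinshausen and Bühlmann (2006) keep an edge when both regressions select it (AND) or when at least one does (OR). Under their conditions for selection consistency, the two graphs agree asymptotically. Yuan (2010) and Sun and Zhang (2013) obtain spectral norm guarantees by projecting onto symmetric matrices with a further linear program. Cai et al. (2011) keep the entry of smaller magnitude; see also Wu et al. (2021). These results leave open how the unmodified estimator, or its average with its transpose, behaves under sparsity and eigenvalue conditions alone.

The question is raised by the manuscript *Transfer Learning for Precision Matrix Estimation via Nodewise Regression* (Anonymous, n.d.), cited below as TN. It proposes Trans-Nodewise estimators with Lasso and SCAD penalties, symmetrizes them by averaging, and applies them to portfolio selection. Its Theorem 1 passes from the matrix $L_1$ norm to the spectral norm by an inequality that requires symmetry. We show that the conclusion is false, even when every source equals the target.

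In this paper, we find the correct rate. For the unmodified or averaged estimator, the worst-case error in high dimensions is

$$\|\widehat\Omega-\Omega\|_2=s^{\Theta(\log s)}\sqrt{\frac{\log p}{N}}. \tag{2}$$

Thus no sample size of the form $\mathrm{poly}(s)\log p$ ensures consistency. Near the identity we also obtain the leading constant of the exponent, which is the same for the Lasso (Tibshirani, 1996), SCAD (Fan and Li, 2001) and MCP (Zhang, 2010). We then allow a separate, data-dependent tuning parameter in each column, and we identify the entrywise symmetrizations that restore the minimax rate.

Earlier negative results concern selection errors when irrepresentability fails (Zhao and Yu, 2006), or ill-conditioned models (Heinävaara et al., 2016; Kelner et al., 2021). In the models that attain (2), the condition number is close to one and every column satisfies (1). To our knowledge, neither the lower nor the upper bound in (2) was known. The proofs use two familiar devices, the primal-dual witness (Wainwright, 2009) and iterative thresholding (Daubechies et al., 2004). The new ingredients are a model in which false selections merge repeatedly and a counting argument that limits the speed of merging.

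Section 2 defines the estimators and states the theorems. Section 3 treats transfer learning and portfolio selection, and Section 4 discusses limitations. All proofs are in the Appendix.

**Notation:** We write $A_j$ for the $j$th column of $A$ and $e_j$ for the $j$th unit vector. The norms $\|A\|_1$, $\|A\|_\infty$, $\|A\|_2$ and $\|A\|_{\max}$ are the largest absolute column sum, absolute row sum, singular value and absolute entry. For vectors, $\|\cdot\|_q$ is the $\ell_q$ norm and $\|\cdot\|_0$ counts nonzero entries. Put $\ell=\sqrt{\log p/N}$. The positive constants $c,C$ may change from line to line. They depend only on the penalty, the symmetrization rule and the eigenvalue bounds $a,b$ below. "With high probability" means with probability at least $1-C/p$.

## 2 Nodewise Estimators and their Sampling Properties

### 2.1 Statistical setting and estimators

Let $X\in\mathbb R^{N\times p}$ be the data matrix, with population covariance $\Sigma=\Omega^{-1}$, and let $\widehat\Sigma=X^\top X/N$. The regression of variable $j$ on the others has coefficient vector $\beta_j=e_j-\Omega_j/\Omega_{jj}$ and residual variance $\tau_j=1/\Omega_{jj}$. Coefficient vectors lie in $\mathbb R^p$ and have $j$th coordinate zero.

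Let $\widehat\beta_j$ be a stationary point of $(2N)^{-1}\|X_j-X\beta\|_2^2+\sum_i p_{\lambda_j}(\beta_i)$, that is,

$$\{\widehat\Sigma(e_j-\widehat\beta_j)\}_i\in\partial p_{\lambda_j}(\widehat\beta_{ij}),\qquad i\ne j. \tag{3}$$

Here $\partial p_\lambda(t)$ is the derivative for $t\ne0$, and $\partial p_\lambda(0)=[-\lambda,\lambda]$. We consider *sparse* stationary points, meaning that $\|\widehat\beta_j\|_0\le k_N=c_0N/\log p$ for a small constant $c_0$. Restrictions of this kind exclude interpolating solutions (Zhang and Zhang, 2012; Wang et al., 2013). The nodewise estimator has columns

$$\widehat\Omega_j=\frac{e_j-\widehat\beta_j}{\widehat\tau_j},\qquad \widehat\tau_j=\frac{\|X_j-X\widehat\beta_j\|_2^2}{N-\|\widehat\beta_j\|_0}. \tag{4}$$

A *symmetrization rule* is a symmetric function $\sigma(x,y)$ that lies between $x$ and $y$ and satisfies $\sigma(tx,ty)=t\sigma(x,y)$ for all real $t$. It gives the matrix with entries $\sigma(\widehat\Omega_{ij},\widehat\Omega_{ji})$.

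We call this matrix an *AND estimator* if $\sigma(1,0)=0$, and an *OR estimator* otherwise. We also count $\widehat\Omega$ itself as an OR estimator. Averaging gives an OR estimator. The *minimum rule* keeps the argument of smaller magnitude, with $\sigma(x,-x)=0$, and gives an AND estimator.

### 2.2 Theoretical properties

Fix $0<a<1<b$. For $2\le s\le p$, the parameter space is

$$\mathbb G(s;a,b)=\Big\{\Omega=\Omega^\top:\ \max_j\|\Omega_j\|_0\le s,\ \ aI\preceq\Omega\preceq bI\Big\}.$$

**Assumption 1.** *The rows of $X$ are independent $N_p(0,\Omega^{-1})$ vectors.*

**Assumption 2.** *The penalty is $p_\lambda(t)=\lambda^2\rho(|t|/\lambda)$ with $\rho(0)=0$. The derivative $\rho'$ is nonnegative, nonincreasing and $\zeta$-Lipschitz on $[0,\infty)$, where $b\zeta<1$. On $[0,1]$ it equals $1-\xi t$ for some $\xi\in[0,\zeta]$.*

**Assumption 3.** *All tuning parameters equal a number $\lambda$ with $C_0\ell\le\lambda\le(C_0s)^{-1}$, where $C_0$ is a sufficiently large constant.*

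The Lasso has $\xi=\zeta=0$. With shape parameter $\kappa$, SCAD has $\xi=0$ and $\zeta=1/(\kappa-1)$, and MCP has $\xi=\zeta=1/\kappa$. The condition $b\zeta<1$ makes the population objective strongly convex. Assumption 3 includes the usual choice $\lambda\asymp\ell$ when $N/(s^2\log p)$ is large.

The following columnwise facts are standard (Bickel et al., 2009; Zhang and Zhang, 2012). The Appendix proves them in the form that we need.

**Lemma 1.** *Under Assumptions 1–3, let $\Omega\in\mathbb G(s;a,b)$. With high probability, each regression has exactly one sparse stationary point, which for the Lasso is the unique minimizer. Moreover, for all $j$,*

$$\|\widehat\beta_j\|_0\le Cs,\qquad|\widehat\tau_j-\tau_j|\le C\lambda,\qquad\|\widehat\Omega_j-\Omega_j\|_2\le C\sqrt s\,\lambda .$$

Our first theorem gives the rate (2).

**Theorem 1.** *Under Assumptions 1–3, let $\widetilde\Omega$ be an OR estimator.*

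*(a) For every $\Omega\in\mathbb G(s;a,b)$, with high probability $\|\widetilde\Omega-\Omega\|_2\le s^{C\log s}\lambda$.*

*(b) If $s\ge C$, $p\ge s^{C\log s}$ and $N\ge C_0s^3\log p$, there is $\Omega\in\mathbb G(s;a,b)$ such that with high probability $\|\widetilde\Omega-\Omega\|_2\ge s^{c\log s}\lambda$.*

Part (b) holds however close $a$ and $b$ are to one. The next theorem determines how the exponent depends on this closeness, and it also covers smaller dimensions. Let $\gamma_0=\min\{1-a,\,b-1,\,(1-\zeta)^2/4\}$, and for $0<\gamma\le\gamma_0$ put

$$\Psi=\frac{3}{32}\,\frac{(\log s)^2}{\log(1/\gamma)},\qquad R=\log s+\Big\{\frac{\log s}{\log(1/\gamma)}\Big\}^2 .$$

**Theorem 2.** *Under Assumptions 1–3, let $\widetilde\Omega$ be an OR estimator. Suppose that $\gamma^{-C}\le s\le p^{1/3}$ and $N\ge C_0s^3\log p$. For every $\Omega\in\mathbb G(s;1-\gamma,1+\gamma)$, with high probability*

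$$\|\widetilde\Omega-\Omega\|_2\le e^{CR}\min\{\sqrt p,\,e^{\Psi}\}\,\lambda .$$

*For some $\Omega$ in the same class, with high probability*

$$\|\widetilde\Omega-\Omega\|_2\ge e^{-CR}\min\{\sqrt p,\,e^{\Psi}\}\,\lambda .$$

*The constants do not depend on $\gamma$.*

If $\gamma\to0$ and $\gamma=s^{-o(1)}$, then $R=o(\Psi)$. The constant $3/32$ is therefore sharp.

The mechanism is as follows. Shrinkage of the true coefficients causes false selections, and these cause further ones. After $t$ steps, the part of a regression's error that is still propagating has squared norm about $s\gamma^{2t}\lambda^2$. Step $t$ can multiply the number of regressions that share a false variable by about

$$\min\{\sqrt s,\ s\gamma^{2t}\}.$$

The process stops when $s\gamma^{2t}\approx1$, and the logarithm of the product of these factors is $2\Psi$ to leading order. The spectral norm error is roughly $\lambda$ times the square root of that product.

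The construction also produces false hubs. For a suitable $s=\exp\{O(\sqrt{\log p})\}$, a variable of bounded true degree is selected by $p^{1-o(1)}$ regressions.

The unfavorable matrix in Theorems 1 and 2 depends on $\lambda$. In practice each column is tuned from the data, so we next use one matrix for all tuning parameters.

**Theorem 3.** *Under Assumptions 1 and 2, let $\widetilde\Omega$ be an OR estimator. Let $a$ be sufficiently small, depending only on $b$ and the penalty. Suppose that*

$$s\ge C,\qquad p\ge s^{C\log s},\qquad C_0s^3\le N/\log p\le s^{c\log s}.$$

*There is $\Omega\in\mathbb G(s;a,b)$ such that, with high probability, $\|\widetilde\Omega-\Omega\|_2\ge1$ simultaneously for all $\lambda_1,\dots,\lambda_p\in(0,1/s]$ and all corresponding sparse stationary points.*

The tuning parameters may depend on the data and on $\Omega$ itself. Above $1/s$, the columnwise $\ell_1$ bound $Cs\lambda_j$ no longer tends to zero.

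### 2.3 Practical implementation issues

Truncating negative eigenvalues does not restore consistency. It either leaves a symmetric estimate unchanged or makes it singular, and a singular matrix has spectral distance at least $a$ from $\Omega$. Changing the symmetrization rule does restore it.

**Theorem 4.** *Under Assumptions 1–3, let $\widetilde\Omega$ be an AND estimator. For every $\Omega\in\mathbb G(s;a,b)$, with high probability $\|\widetilde\Omega-\Omega\|_2\le Cs\lambda$. Furthermore, the minimum rule applied to an arbitrary matrix $\widehat\Omega$ satisfies*

$$\|\widetilde\Omega-\Omega\|_2\le\|\widehat\Omega-\Omega\|_1+2\sqrt s\,\max_j\|\widehat\Omega_j-\Omega_j\|_2 . \tag{5}$$

By Theorems 1 and 4, a rule $\sigma$ attains the rate $s\sqrt{\log p/N}$ under standard tuning if and only if $\sigma(1,0)=0$.

## 3 Applications

### 3.1 Transfer learning

Suppose that the observations consist of a target sample of size $n_0$ and $K\le p$ source samples of sizes $n_1,\dots,n_K$. The Trans-Nodewise estimator of TN uses the objective

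$$\frac1{2N}\sum_{k=0}^K\|X_j^{(k)}-X^{(k)}(\beta+\delta^{(k)})\|_2^2+\sum_i p_\lambda(\beta_i)+\sum_{k=1}^K\sum_ip_\lambda(\delta_i^{(k)}),\qquad\delta^{(0)}=0. \tag{6}$$

**Corollary 1.** *Suppose that all sources have the target distribution and that $n_k\le N/2$ for $k\ge1$. Under the conditions of Lemma 1, with high probability the pooled solution $\widehat\beta_j$, together with $\delta^{(1)}=\dots=\delta^{(K)}=0$, is stationary for (6) for every $j$. For the Lasso it is the unique minimizer. Hence Theorems 1 and 2 apply to the resulting Trans-Nodewise estimator with the pooled residual variance.*

Take the Lasso with $K=1$, $\lambda\asymp\ell$, and $n_0=n_1$ much larger than $p$. Both sample covariance matrices are then well conditioned with high probability, so the restricted convexity conditions of TN hold. Lemma 1 supplies its hypothesis on $\widehat\tau_j$. Since $\|\Omega\|_1\le b\sqrt s$, Theorem 1 of TN asserts a spectral norm error of order $s\ell$. In our model the error is at least $s^{c\log s}\ell$.

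Inequality (5) repairs this step at every source-target discrepancy $h$. With fixed eigenvalue bounds, inequality (31) of TN and its variance hypothesis give column $\ell_2$ errors of order $\sqrt s\,\ell+\sqrt{h\ell}$. Whenever these and its $L_1$ bound hold, the minimum rule has spectral norm error of order $s\ell+\sqrt{sh\ell}$, which is the rate claimed there.

### 3.2 Portfolio selection

In the model for Theorem 1(b), the lower bound comes from a single row $o$. Let $\widetilde\Omega$ be the averaged estimator, and suppose that the expected excess return vector is known to be $e_o$. The plug-in Markowitz weights are proportional to $\widetilde\Omega_o$, and their Sharpe ratio is

$$\frac{\widetilde\Omega_{oo}}{(\widetilde\Omega_o^\top\Sigma\widetilde\Omega_o)^{1/2}}\le\frac{C}{s^{c\log s}\lambda}.$$

For $N\asymp s^4\log p$ and $\lambda\asymp\ell$, this tends to zero as $s\to\infty$, while the optimal ratio is $\Omega_{oo}^{1/2}\ge\sqrt a$. With an AND estimator, Theorem 4 shows that the achieved fraction of the optimal Sharpe ratio tends to one, uniformly over nonzero mean vectors.

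## 4 Discussion

We have determined the worst-case spectral norm error of nodewise regression for its three most common penalties. The choice between AND and OR changes the sample size needed for consistency from order $s^2\log p$ to $s^{\Theta(\log s)}\log p$.

The results concern the worst case. The construction has large constants, and we make no claim that it is visible in small simulations. Its relevant coefficients are comparable to $\lambda$, so it does not conflict with oracle properties under minimum signal conditions (Loh and Wainwright, 2017). Theorem 3 uses variables of unequal variance and concerns the unstandardized objective. The exact constant in the exponent at a fixed condition number remains open, as does the corresponding question for $\ell_0$-penalized nodewise regression (Shu et al., 2024).

## References

Anonymous. Transfer learning for precision matrix estimation via nodewise regression. Manuscript, n.d.

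P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics*, 37:1705–1732, 2009.

T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106:594–607, 2011.

T. T. Cai, W. Liu, and H. H. Zhou. Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *The Annals of Statistics*, 44:455–488, 2016.

L. Callot, M. Caner, A. Ö. Önder, and E. Ulaşan. A nodewise regression approach to estimating large portfolios. *Journal of Business & Economic Statistics*, 39:520–531, 2021.

I. Daubechies, M. Defrise, and C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Communications on Pure and Applied Mathematics*, 57:1413–1457, 2004.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume I, pages 317–366, 2001.

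J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96:1348–1360, 2001.

E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64:85–96, 1989.

O. Heinävaara, J. Leppä-aho, J. Corander, and A. Honkela. On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. arXiv:1603.02532, 2016.

J. Janková and S. van de Geer. Inference in high-dimensional graphical models. arXiv:1801.08512, 2018.

J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. On the power of preconditioning in sparse linear regression. arXiv:2106.09207, 2021.

P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: A case for nonconvex regularization. *The Annals of Statistics*, 45:2455–2482, 2017.

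N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *The Annals of Statistics*, 34:1436–1462, 2006.

H. Shu, Z. Chen, Y. Zhang, and H. Zhu. Nodewise Loreg: Nodewise $L_0$-penalized regression for high-dimensional sparse precision matrix estimation. arXiv:2406.06481, 2024.

T. Sun and C.-H. Zhang. Sparse matrix inversion with scaled Lasso. *Journal of Machine Learning Research*, 14:3385–3418, 2013.

R. Tibshirani. Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B*, 58:267–288, 1996.

S. van de Geer, P. Bühlmann, Y. Ritov, and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics*, 42:1166–1202, 2014.

M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55:2183–2202, 2009.

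L. Wang, Y. Kim, and R. Li. Calibrating nonconvex penalized regression in ultra-high dimension. *The Annals of Statistics*, 41:2505–2536, 2013.

Z. Wu, C. Wang, and W. Liu. A unified precision matrix estimation framework via sparse column-wise inverse operator under weak sparsity. arXiv:2107.02999, 2021.

M. Yuan. High dimensional inverse covariance matrix estimation via linear programming. *Journal of Machine Learning Research*, 11:2261–2286, 2010.

C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics*, 38:894–942, 2010.

C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27:576–593, 2012.

P. Zhao and B. Yu. On model selection consistency of Lasso. *Journal of Machine Learning Research*, 7:2541–2563, 2006.

## Appendix: Technical Proofs

We first collect the concentration bounds. For fixed $u,v$, Bernstein's inequality gives, with probability at least $1-p^{-6}$ and an absolute constant $C$,

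$$|u^\top(\widehat\Sigma-\Sigma)v|\le C\ell\,(u^\top\Sigma u)^{1/2}(v^\top\Sigma v)^{1/2}. \tag{7}$$

Let $w_j^0$ be $\widehat\Sigma(e_j-\beta_j)$ with its $j$th coordinate set to zero. Since $\Sigma(e_j-\beta_j)=\tau_je_j$, with high probability, for all $j$,

$$\|\widehat\Sigma-\Sigma\|_{\max}+\|w_j^0\|_\infty+\big|N^{-1}\|X(e_j-\beta_j)\|_2^2-\tau_j\big|\le C\ell. \tag{8}$$

An $N\times k$ standard Gaussian matrix has smallest singular value at least $\sqrt N-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Put $\nu=(1/b-\zeta)/2$. For $c_0$ small in terms of $b\zeta$, a union bound over supports gives, with high probability,

$$u^\top\widehat\Sigma u\ge(1-b\nu)\,u^\top\Sigma u\ge(\zeta+\nu)\|u\|_2^2\quad\text{whenever }\|u\|_0\le2k_N. \tag{9}$$

We also use an elementary matrix bound. If every row of $A$ has at most $n$ nonzero entries, Cauchy–Schwarz gives $\|Ax\|_2^2\le n\sum_{i,j}A_{ij}^2x_j^2$. Hence

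$$\|A\|_2\le\sqrt n\,\max_j\|A_j\|_2. \tag{10}$$

*Proof of Lemma 1.* Work on (8) and (9), and drop the index $j$. Inclusions below are coordinatewise and omit coordinate $j$. With $d=\widehat\beta-\beta$, condition (3) reads $w^0-\widehat\Sigma d\in\partial p_\lambda(\beta+d)$. Equivalently,

$$w-\Sigma d\in\partial p_\lambda(\beta+d), \tag{11}$$

where $w=w^0-(\widehat\Sigma-\Sigma)d$.

Suppose in general that $g=w-Md\in\partial p_\lambda(\beta+d)$, with $\|w\|_\infty\le\lambda/4$ and $d^\top Md\ge(\zeta+\nu)\|d\|_2^2$. We always have $|g_i|\le\lambda$, and $g_id_i\ge\lambda|d_i|-\zeta d_i^2$ when $\beta_i=0$. Substituting into $d^\top Md=d^\top(w-g)$ gives $\nu\|d\|_2^2+\frac34\lambda\|d\|_1\le2\lambda\sqrt s\,\|d\|_2$. Therefore

$$\|d\|_2\le2\sqrt s\,\lambda/\nu,\qquad\|d\|_1\le6s\lambda/\nu. \tag{12}$$

If $M=\Sigma$, each $i$ with $\beta_i=0\ne d_i$ has $|d_i|\ge\lambda/2$ or $|g_i|\ge\lambda/2$. In the second case $|(\Sigma d)_i|\ge\lambda/4$. So (12) also gives $\|\beta+d\|_0\le Cs$.

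For fixed $w$, (11) is the optimality condition of a strongly convex problem. It has a unique solution $d(w)$, which is continuous in $w$. On the ball $\|d\|_1\le6s\lambda/\nu$, the vector $w=w^0-(\widehat\Sigma-\Sigma)d$ satisfies

$$\|w-w^0\|_\infty\le Cs\ell\lambda,\qquad\|w\|_\infty\le\lambda/4. \tag{13}$$

By (12), the map $d\mapsto d(w^0-(\widehat\Sigma-\Sigma)d)$ sends this ball into itself. Brouwer's theorem yields a stationary point that satisfies (11)–(13) and has at most $Cs\le k_N$ nonzero entries.

Because $p_\lambda(t)+\zeta t^2/2$ is convex, the difference $u$ of two stationary points obeys $u^\top\widehat\Sigma u\le\zeta\|u\|_2^2$. By (9), the sparse stationary point is unique. All Lasso minimizers share the vector $g$, and $|g_i|=\lambda$ forces $|(\Sigma d)_i|\ge3\lambda/4$. They therefore have at most $Cs$ nonzero entries and coincide.

Finally,

$$N^{-1}\|X(e_j-\widehat\beta)\|_2^2=N^{-1}\|X(e_j-\beta)\|_2^2-d^\top(w^0+g)=\tau_j+O(\ell+s\lambda^2).$$

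Since $s\lambda\le1$ and $s/N\le C\lambda$, we obtain $|\widehat\tau_j-\tau_j|\le C\lambda$. The column bound follows from (4) and (12). □

The upper bounds rest on the next lemma, which limits how many regressions can select one variable.

**Lemma 2.** *On the event of Lemma 1, every row of $\widehat\Omega-\Omega$ has at most $s^{C\log s}$ nonzero entries. If $\|\Omega-I\|_2\le\gamma\le\gamma_0$, every row has at most $e^{2\Psi+CR}$ nonzero entries.*

*Proof.* Divide $\beta_j$, $d_j$ and $w_j$ by $\lambda$, so that (11) holds with $\lambda=1$ and $\|w_j\|_\infty\le1/4$. For $\eta\in(0,1]$, let $\mathcal S$ be the inverse of $t\mapsto t+\eta\,\partial p_1(t)$. It is nondecreasing and $L$-Lipschitz with $L=(1-\eta\zeta)^{-1}$. It vanishes on $[-\eta,\eta]$ and satisfies $|\mathcal S(t)-t|\le\eta$. Define

$$F_j(y)_i=\mathcal S(\beta_{ij}+\eta w_{ij}+y_i)-\beta_{ij}\quad(i\ne j),\qquad F_j(y)_j=0.$$

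Then (11) says that $d_j=F_j(y_j)$, where $y_j=(I-\eta\Sigma)d_j$. Also $|F_j(0)_i|\le2$, and

$$F_j(y)_i=0\quad\text{if }\Omega_{ij}=0\text{ and }|y_i|\le\eta/2. \tag{14}$$

We write $y_j=BH_j(y_j)$ in one of two ways.

- In the general case, take $\eta=a$, $B=I-a\Sigma$, $H_j=F_j$ and $q=L(1-a/b)<1$.
- If $\|\Omega-I\|_2\le\gamma$, take $\eta=1$, $B=I-\Omega$, $H_j(y)=y-F_j(y)$ and $q=L\gamma\le\sqrt\gamma/2$. The identity holds because $B(y_j-d_j)=-B\Sigma d_j=y_j$.

In both cases $H_j$ is coordinatewise $L$-Lipschitz and $L\|B\|_2\le q$. Thus the iterates $y_j^0=0$, $y_j^t=BH_j(y_j^{t-1})$ converge to $y_j$. Define matrices $U^t,V^t$ by their columns:

$$V^t_j=y_j^t-y_j^{t-1},\qquad U^1_j=F_j(0),\qquad U^{t+1}_j=F_j(y_j^t)-F_j(y_j^{t-1})\qquad(t\ge1).$$

Since $\|F_j(0)\|_2\le2\sqrt s$, contraction gives

$$\|U_j^t\|_2\le2\sqrt s\,q^{t-1},\qquad\|V_j^t\|_2\le2\sqrt s\,q^t. \tag{15}$$

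We have $V^t=BU^t$ in the first case, and $V^t=B(V^{t-1}-U^t)$ with $V^0=0$ in the second. In either case,

$$\|V^t\|_2\le\sum_{r=1}^tq^{t+1-r}\|U^r\|_2. \tag{16}$$

Let $T$ be the least positive integer with $2\sqrt s\,q^{T+1}/(1-q)\le\eta/4$, and put $\epsilon=\eta/(4T)$. For $0\le t\le T$, set

$$\mathcal N_t(i)=\{j:\ \Omega_{ij}\ne0\ \text{ or }\ |V^r_{ij}|>\epsilon\text{ for some }1\le r\le t\},\qquad M_t=\max_i|\mathcal N_t(i)|.$$

Thus $M_0\le s$. If $j\notin\mathcal N_t(i)$, then $|y^r_{ij}|\le\eta/4$ for $r\le t$, and (14) gives $U^r_{ij}=0$ for $r\le t+1$. If $j\notin\mathcal N_T(i)$, then (15) also gives $|y_{ij}|\le\eta/2$, so $d_{ij}=0$. It therefore suffices to bound $M_T$.

The rows of $U^1,\dots,U^t$ have at most $M_{t-1}$ nonzero entries. By (10), (15) and (16), $\|V^t\|_2\le2t\sqrt{sM_{t-1}}\,q^t$. A row of $V^t$ has at most $\|V^t\|_2^2/\epsilon^2$ entries above $\epsilon$ in magnitude. Consequently,

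$$M_t\le CT^4\max\{1,sq^{2t}\}\,M_{t-1}. \tag{17}$$

As $T\le C\log s$, this proves $M_T\le s^{C\log s}$.

In the second case, each row of $B$ is $s$-sparse, so $\|B\|_\infty\le\gamma\sqrt s$. For $t\ge2$ we have $|V^t|\le L|B|\,|V^{t-1}|$ entrywise. Together with $\|U^1\|_\infty\le2s$, this gives $\|V^t\|_\infty\le2s^{1+t/2}$, and hence

$$M_t\le CT^2s^{1+t/2}. \tag{18}$$

Put $x=\log s/\{4\log(1/q)\}$. Then $sq^{2t}=s^{1-t/(2x)}$ and $T\le2x+4$. Use (18) at $t=\min\{\lceil x\rceil,T\}$ and (17) afterwards:

$$\log M_T\le\Big\{\frac{x+3}{2}+\int_x^{2x}\Big(1-\frac t{2x}\Big)dt\Big\}\log s+CT\log(2T)\le\frac{3x}4\log s+C(\log s+x^2).$$

Here $\log(1/q)=\log(1/\gamma)-\log L\ge\frac12\log(1/\gamma)$. The right side is therefore at most $2\Psi+CR$. □

We now construct the model for the lower bounds. Given $\gamma\le\gamma_0$, let $D$ be the least power of $3$ with $11/\sqrt D\le\gamma/4$. Let $m$ be the largest integer with $12D^{2m+1}\le s$. Our hypotheses on $s$ ensure that $m\ge1$.

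The variables are arranged in *groups*, which form a tree of depth $2m$. Let $W_t$ be a coordinate space over $\mathbb F_3$ with $D^{\min(t,m)}$ elements. A group at depth $t$ consists of $Q_t=3|W_t|$ variables, indexed by $(x_0,x)\in\mathbb F_3\times W_t$. For each label $\alpha\in W_t$, define on this group

$$S_\alpha=\{(x_0,x):x_0=\langle\alpha,x\rangle\},\qquad f_\alpha=\mathbf 1_{S_\alpha}-\tfrac13 .$$

The sets $S_\alpha$ have density $1/3$ and are pairwise independent. So the vectors $f_\alpha$ are orthogonal, have mean zero, and satisfy $\|f_\alpha\|_2^2=2Q_t/9$.

There is one group at depth $0$. Its only set $S_0$ consists of one variable, which we call $o$. For each group $u$ at depth $t<2m$ and each $\alpha\in W_t$, attach a *family* of $DQ_t/Q_{t+1}\in\{1,D\}$ new groups at depth $t+1$. This family contains $DQ_t$ variables.

For such a pair $e=(u,\alpha)$, let $\phi_e=f_\alpha/\|f_\alpha\|_2$, supported on $u$. Let $\psi_e$ be the normalized indicator of the family. All these vectors together form an orthonormal system.

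Define

$$G_{-1}=0,\qquad G_t=\tfrac32(5-\xi)-G_{t-1}/D\quad(0\le t\le2m).$$

Then $0\le2G_{t-1}/D\le G_t\le15/2$. For $u$ at depth $t$, put $\omega_e=G_t\sqrt{2/D}\le\gamma/4$. The covariance matrix of the tree is

$$\Sigma_0=I-\sum_e\omega_e(\phi_e\psi_e^\top+\psi_e\phi_e^\top). \tag{19}$$

A *word* $\boldsymbol\alpha=(\alpha_0,\dots,\alpha_{2m-1})$, with $\alpha_t\in W_t$, determines a subtree $\mathcal T_{\boldsymbol\alpha}$. It contains the top group and, for each of its groups at depth $t<2m$, the family labeled $\alpha_t$. It has $3D^t$ variables at depth $t$, and fewer than $s$ in total. Distinct words have disjoint bottom levels.

Set $\alpha_{2m}=0$. Let $A_{\boldsymbol\alpha}$ be the union of the sets $S_{\alpha_t}$ over all groups of $\mathcal T_{\boldsymbol\alpha}$, where $t$ is the depth of the group. Note that $o\in A_{\boldsymbol\alpha}$ for every word. Let $z_{\boldsymbol\alpha}$ equal $G_{2m}f_0/4$ on the bottom groups of $\mathcal T_{\boldsymbol\alpha}$ and zero elsewhere. Then $\|z_{\boldsymbol\alpha}\|_\infty\le2$ and $\|z_{\boldsymbol\alpha}\|_1\le s/(2D)$.

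**Lemma 3.** *The matrix $\Omega_0=\Sigma_0^{-1}$ has at most $9D^{2m+1}$ nonzero entries per column, and $\|\Omega_0-I\|_2\le\gamma/3$. The number $J$ of words satisfies $J\le s^{C\log s}$ and*

$$\log J\ge\frac{3(\log s)^2}{8\log D}-C\log s\ge2\Psi-CR. \tag{20}$$

*For every word, the vector $g^*=\Sigma_0(z_{\boldsymbol\alpha}-\frac14\mathbf 1_{A_{\boldsymbol\alpha}})$ equals $1-\xi/4$ on $A_{\boldsymbol\alpha}$ and has magnitude at most $5/8$ elsewhere.*

*Proof.* By orthonormality,

$$\Omega_0=I+\sum_e\frac{\omega_e}{1-\omega_e^2}\big(\phi_e\psi_e^\top+\psi_e\phi_e^\top+\omega_e\phi_e\phi_e^\top+\omega_e\psi_e\psi_e^\top\big).$$

Its eigenvalues lie among $1$ and $(1\pm\omega_e)^{-1}$. A variable is adjacent only to its own family (or the top group), its parent group, and the families below its group. Each of these three sets has at most $3D^{2m+1}$ elements.

The number of words is $J=\prod_{t<2m}D^{\min(t,m)}=D^{m(3m-1)/2}$. The bounds on $J$ follow from $|m-\log s/(2\log D)|\le2$ and $\log D=2\log(1/\gamma)+O(1)$.

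For the last claim, write $A=A_{\boldsymbol\alpha}$ and $z=z_{\boldsymbol\alpha}$. The vector $z$ is orthogonal to every $\phi_e$ and $\psi_e$, so $\Sigma_0z=z$. For $e=(u,\alpha)$ at depth $t$, both $\phi_e^\top\mathbf 1_A$ and $\psi_e^\top\mathbf 1_A$ vanish unless $u\in\mathcal T_{\boldsymbol\alpha}$ and $\alpha=\alpha_t$. In that case they equal $\sqrt{2Q_t}/3$ and $\sqrt{DQ_t}/3$, respectively. Hence $g^*$ vanishes outside $\mathcal T_{\boldsymbol\alpha}$, and on each of its groups at depth $t$,

$$4g^*=-\mathbf 1_{S_{\alpha_t}}+G_tf_{\alpha_t}+\frac{2G_{t-1}}{3D}.$$

On $S_{\alpha_t}$ this is $-1+\frac23(G_t+G_{t-1}/D)=4-\xi$. On the rest of the group it is $-(G_t-2G_{t-1}/D)/3\in[-5/2,0]$. □

We may retain only some words, keeping their subtrees and the corresponding terms of (19). The statements about $\Omega_0$ and $g^*$ remain valid with the same proof.

To one or more independent trees we attach *responses* $x_j=\beta_j^\top x+\varepsilon_j$, with independent standard normal errors. The vectors $\beta_j$ have disjoint supports among the tree variables and satisfy $\|\beta_j\|_1\le\gamma/4$. Then $\beta_j$ is the nodewise coefficient vector of response $j$. The joint precision matrix is

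$$\operatorname{diag}(\Omega_0,\dots,\Omega_0,0)+\sum_j(e_j-\beta_j)(e_j-\beta_j)^\top. \tag{21}$$

Its spectral distance from $I$ is at most $\gamma/3+\gamma/4+\gamma^2/16\le\gamma$. We add independent standard normal variables as needed to reach dimension $p$.

For a word with $A=A_{\boldsymbol\alpha}$, let $P$ be $\{(\Sigma_0)_{AA}-\xi I\}^{-1}$ padded with zeros, so that $\|P\|_2\le C$. For a vector $w$ on the tree, define

$$\|w\|_{\boldsymbol\alpha}=\max\{\|w\|_\infty,\ \|Pw\|_\infty,\ \|\Sigma_0Pw\|_\infty\}\le C|A|^{1/2}\|w\|_\infty. \tag{22}$$

Longer vectors are first restricted to the tree in question. The rows of $P$ and $\Sigma_0P$ have bounded Euclidean norm. By (7), with high probability

$$\|w_j^0\|_{\boldsymbol\alpha}\le C\ell \tag{23}$$

simultaneously for every response $j$, its assigned word, and every tree.

**Lemma 4.** *In such a model, let $j$ be a response whose coefficient vector on one tree is $\theta z_{\boldsymbol\alpha}$. Suppose that $\widehat\beta=\beta_j+d$ satisfies (11), with*

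$$\|w\|_\infty\le\lambda/4,\qquad\|w+(\theta-\lambda)z_{\boldsymbol\alpha}\|_{\boldsymbol\alpha}\le\lambda/8.$$

*Then the variable $o$ of that tree has coefficient at least $\lambda/8$.*

*Proof.* We first show that no other response $k$ is selected. By its defining equation, $(\Sigma d)_k=\beta_k^\top\Sigma d+d_k$. By (11), $|(\Sigma d)_i|\le5\lambda/4$ for $i\ne j$. Thus $g_k=w_k-(\Sigma d)_k$ satisfies

$$|d_k+g_k|\le\lambda/4+(5\lambda/4)\|\beta_k\|_1<\lambda.$$

But $g_k\in\partial p_\lambda(d_k)$, so $d_k\ne0$ would imply $|d_k+g_k|\ge\lambda+(1-\zeta)|d_k|$. Hence $d_k=0$.

All remaining variables outside the given tree are independent of it. On this tree, (11) therefore becomes

$$w-\Sigma_0(\widehat\beta-\theta z_{\boldsymbol\alpha})\in\partial p_\lambda(\widehat\beta), \tag{24}$$

which has a unique solution because $\Sigma_0\succ\zeta I$.

Put $\bar w=w+(\theta-\lambda)z_{\boldsymbol\alpha}$ and consider $\beta^*=\frac\lambda4\mathbf 1_A+P\bar w$. Its entries lie in $[\lambda/8,3\lambda/8]$ on $A$ and vanish elsewhere. At $\beta^*$, the left side of (24) equals $\lambda g^*+\bar w-\Sigma_0P\bar w$.

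On $A$ we have $\Sigma_0P\bar w=\bar w+\xi P\bar w$, so this expression equals $\lambda-\xi\beta_i^*=p_\lambda'(\beta_i^*)$. Off $A$, its magnitude is at most $7\lambda/8$ by Lemma 3. Hence $\beta^*$ solves (24), and the claim follows from $o\in A$. □

We can now prove the main results.

*Proof of Theorems 1 and 2.* Write $\Delta=\widehat\Omega-\Omega$. Every estimator under consideration satisfies

$$|\widetilde\Omega_{ij}-\Omega_{ij}|\le|\Delta_{ij}|+|\Delta_{ji}|. \tag{25}$$

If each row of $\Delta$ has at most $n\le p$ nonzero entries, then (10), applied to the matrix of absolute values, and Lemma 1 give $\|\widetilde\Omega-\Omega\|_2\le C\sqrt{ns}\,\lambda$. Lemma 2 now yields both upper bounds.

For the lower bounds, retain $J'=\min\{J,\lfloor p/s\rfloor\}$ words of one tree. Attach one response to each, with coefficient vector $\lambda z_{\boldsymbol\alpha}$. This uses at most $J's\le p$ variables, and $\lambda\|z_{\boldsymbol\alpha}\|_1\le1/(2D)\le\gamma/4$. By (21), each column of $\Omega$ has at most $9D^{2m+1}+3D^{2m}+1\le s$ nonzero entries. So $\Omega\in\mathbb G(s;1-\gamma,1+\gamma)$.

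For each response, (13), (22) and (23) give

$$\|w_j\|_{\boldsymbol\alpha}\le C\ell+Cs^{3/2}\ell\lambda\le\lambda/8,$$

since $\lambda\ge C_0\ell$ and $N\ge C_0s^3\log p$. Lemma 4 with $\theta=\lambda$ shows that $|\widehat\Omega_{oj}|\ge c\lambda$ for all $J'$ responses, whereas $\Omega_{oj}=0$.

By Lemma 1, $\widehat\Omega_{jo}=0$ for all but $Cs$ of these responses. Since $\sigma(x,0)=x\sigma(1,0)$, an OR estimator has $|\widetilde\Omega_{oj}|\ge c\lambda$ for each of them. Our hypotheses and (20) ensure $J'\ge s^2\ge2Cs$. Taking the norm of row $o$, we obtain

$$\|\widetilde\Omega-\Omega\|_2\ge c\lambda\sqrt{J'}.$$

With (20), this proves Theorem 2. Taking $\gamma=\gamma_0$ makes $D$ a constant and proves Theorem 1(b). □

*Proof of Theorem 3.* We may assume $a\le1/2$, so that $\gamma_0$ does not depend on $a$. Use the tree with $\gamma=\gamma_0$ and sparsity parameter $s_1=\lfloor s^{1/4}\rfloor$. By (20), $J\ge s^{c_1\log s}$ for a constant $c_1>0$.

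Let $\Theta$ consist of the numbers $s^{-1}(1+1/s_1)^{-i}$, $i\ge0$, that are at least $\ell$. Then $|\Theta|\le Cs_1(\log s)^2\le s_1^2$. A *block* consists of one independent tree for each $\theta\in\Theta$ and one response for each word. That response has coefficient vector $\theta z_{\boldsymbol\alpha}$ on tree $\theta$. Hence $\|\beta_j\|_0\le s_1^3$ and $\|\beta_j\|_1\le s_1^3/s\le\gamma_0/4$.

A block has at most $Js$ variables. Take $\lfloor p/(2Js)\rfloor$ independent blocks, which contain at least $p/(4s)$ responses. Add $\lceil p^{1/4}\rceil$ independent $N(0,v)$ variables, called *decoys*, where $v$ is a large constant. Fill the remaining coordinates with independent standard normal variables. By (21), $\Omega\in\mathbb G(s;a,b)$ whenever $a\le1/v$. For the other variables, the constants in (8), (12) and (23) do not depend on $v$.

*Step 1: every tuning parameter is a large multiple of $\ell$.* With high probability,

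$$\max_{i\text{ decoy}}|X_i^\top r|\ge\tfrac18\sqrt{v\log p}\,\|r\|_2\quad\text{for all }r\in\mathbb R^N. \tag{26}$$

This is a form of Gluskin's (1989) bound, and we verify it directly. For a fixed unit vector $r$, the maximum is below $\frac14\sqrt{v\log p}$ with probability at most $\exp(-p^{3/16})$. A net of the sphere with radius $1/(3\sqrt N)$ has at most $(7\sqrt N)^N$ points, and our hypotheses give $N\le p^{1/8}$. Moreover, all decoy columns have norm at most $3\sqrt{vN}$ with high probability. A union bound over the net proves (26).

By (9), the residual $r$ of any sparse stationary point has $\|r\|_2^2\ge\nu N$. For a response $j$, (3) and (26) then give

$$\lambda_j\ge\tfrac18\sqrt{v\nu}\,\ell. \tag{27}$$

We choose $v$ so that $\lambda_j/\ell$ exceeds the constants needed below. Stationarity also gives $\widehat\beta_j^\top X^\top r\ge0$. Thus $\|r\|_2\le\|X_j\|_2$ and $\widehat\tau_j\le C$.

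Call a response *heavy* if its fitted decoy coefficients have $\ell_1$ norm at least $1/s$, and *light* otherwise.

*Step 2: at least half of the responses are heavy.* The decoy regressions select at most $2Np^{1/4}$ variables in total. So at least $p/(16s)$ heavy responses are selected by no decoy. Consider the submatrix of $\widetilde\Omega-\Omega$ with these columns and the decoy rows. Each column has squared norm at least $c/(s^2p^{1/4})$, and the rank is at most $2p^{1/4}$. Therefore

$$\|\widetilde\Omega-\Omega\|_2^2\ge cp^{1/2}/s^3\ge1.$$

*Step 3: at least half of the responses are light.* Some block then has at least $J/2$ light responses. For such a response, restrict (3) to the non-decoy coordinates. The decoys add to $w_j^0$ a vector of maximum norm at most $C\sqrt v\,\ell/s\le C\lambda_j/s$, by (7) and (27).

By (9), inequality (12) applies with $M=\widehat\Sigma$ to the non-decoy error $d$. Consequently (11) holds on these coordinates with

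$$\|w-w_j^0\|_\infty\le C\lambda_j(s\ell+1/s)\le C\lambda_j/\sqrt s,\qquad\|w\|_\infty\le\lambda_j/4.$$

Since $\ell\le\lambda_j\le1/s$, some $\theta\in\Theta$ satisfies $|\theta-\lambda_j|\le\lambda_j/s_1$. On that tree, (22) and (23) give

$$\|w+(\theta-\lambda_j)z_{\boldsymbol\alpha}\|_{\boldsymbol\alpha}\le C\ell+C\sqrt{s_1}\,\lambda_j(s^{-1/2}+s_1^{-1})\le\lambda_j/8.$$

By Lemma 4, the variable $o$ of tree $\theta$ receives a coefficient of at least $\lambda_j/8\ge\ell/8$.

As $|\Theta|\le s$, one such variable receives these coefficients from at least $J/(2s)$ responses. Its own regression selects at most $k_N\le\ell^{-2}$ variables. Hence

$$\|\widetilde\Omega-\Omega\|_2^2\ge c\,\ell^2\Big(\frac J{2s}-\ell^{-2}\Big)\ge1,$$

provided $\ell^{-2}=N/\log p\le s^{(c_1/2)\log s}$ and $s$ is large. None of the events used depends on the tuning parameters, so the conclusion holds for all of them simultaneously. □

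*Proof of Theorem 4.* For an AND estimator, $\widetilde\Omega-\Omega$ vanishes outside the set of pairs with $\Omega_{ij}\ne0$ or $\widehat\Omega_{ij}\widehat\Omega_{ji}\ne0$. This set is symmetric. By Lemma 1 it has at most $Cs$ elements in each column, and hence in each row. Let $A$ have entries $|\Delta_{ij}|$ on this set and zero elsewhere. By (25) and (10), $\|\widetilde\Omega-\Omega\|_2\le2\|A\|_2\le Cs\lambda$.

For (5), split $\widetilde\Omega-\Omega$ into its parts on and off the support of $\Omega$. The same argument bounds the first part by $2\sqrt s\max_j\|\Delta_j\|_2$. Under the minimum rule, the second part is symmetric and its $(i,j)$ entry has magnitude at most $|\Delta_{ij}|$. Its spectral norm is therefore at most $\|\Delta\|_1$. □

*Proof of Corollary 1.* When all $\delta^{(k)}$ vanish, stationarity of (6) in $\beta$ is condition (3). Bernstein's inequality, applied within each source, shows that with high probability the negative gradient of the loss in $\delta^{(k)}$ is

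$$N^{-1}X^{(k)\top}X^{(k)}(e_j-\widehat\beta_j)=-\frac{n_k}N\Sigma d_j+O\big(\ell+\ell\|d_j\|_1\big),$$

uniformly over $j$, $k$ and the coordinates other than $j$. By (11)–(13), its magnitude is at most $5\lambda/8+\lambda/4<\lambda$. This proves stationarity.

For the Lasso, all minimizers share the same residual. The strict inequality therefore forces $\delta^{(k)}=0$ in every minimizer, and Lemma 1 gives uniqueness. The pooled residual variance then coincides with (4). □
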